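# A Short Convergence Proof for Reduced Space Branch and Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Epperly and Pistikopoulos that branch and bound converges when only some of the variables are branched on. The hypotheses are exhaustive subdivision, bound improving selection and strongly consistent underestimators. One lemma, applied below the optimal value, shows that the lower bounds converge to that value. Applied at the optimal value, it shows that the recorded relaxation solutions accumulate only at global minimizers, under the convention that each recorded partition set is eventually split or discarded. The proof needs neither monotone bounds nor a nested subsequence of the recorded sets. Two examples show that the second conclusion can fail if the convention is dropped, or if consistency is required only along nested sequences.

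**Key words:** Global optimization, branch and bound, reduced space, convergence

## 1. Introduction

Branch and bound methods based on convex relaxations go back to Falk and Soland [5] and McCormick [13]. Epperly and Pistikopoulos [4] showed that such a method need only subdivide the domain of some of the variables, provided the relaxations become exact as that domain shrinks. Their Theorem 1 states that the lower bounds converge to the optimal value and that every accumulation point of the relaxation solutions is a global minimizer. The purpose of this paper is to prove that theorem more simply.

The general convergence theory is due to Horst [7, 8] and is presented by Horst and Tuy [9]. It combines the monotonicity of the lower bounds with their behavior along nested sequences of partition sets. Dür [3] studies convergence with dual bounds, and Tuy [14] treats partly convex problems with branching on the nonconvex variables. Kirst, Stein and Steuermann [11] study the convergence of bounds under nonconvex constraints. Cao and Zavala [2] prove reduced space convergence for two-stage stochastic programs, and Kannan and Barton [10] analyze the convergence order of reduced space bounding schemes. Balakrishnan, Boyd and Balemi [1] give a direct proof by a volume argument, which relies on bisecting longest edges and on a uniform estimate of the gap between the bounds.

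The closest earlier proof is the original one [4], which has four parts. It quotes [8] for the monotonicity of the lower bounds. It appeals to [7] to extract nested partition sets from a given convergent subsequence. It then identifies the limiting bound, and finally proves feasibility by a contradiction with two cases. The extraction is the delicate part, and it is not always possible (Section 6.1).

The proof below omits the first two parts and merges the last two into a single statement: *a limit of relaxation solutions from distinct partition sets with bounds at most $c$ is a feasible point with value at most $c$.* The cases $c<f^*$ and $c=f^*$, where $f^*$ is the optimal value, give the two conclusions. The only outside fact used is that a bounded sequence has a convergent subsequence.

The ingredients are classical, and the contribution is the shorter route. The descent through the tree is the argument of König's lemma [12]. The passage to the limit in the relaxed constraints comes from [4, 8]. Showing that only finitely many nodes lie below a given level is familiar from best-first search [6].

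Section 2 defines the problem, Section 3 treats the underestimators, and Section 4 states the algorithm. The whole convergence proof is in Section 5. Section 6 contains the two examples and Section 7 concludes. The appendix adapts the proof to a weaker notion of consistency.

## 2. Problem Definition

Let $X$ and $Y$ be compact rectangles, and write $z=(x,y)$. Only $y$ is branched on. The problem to be solved is

**Problem (P1)**
$$\min\{f(z):\ g(z)\le 0,\ h(z)\le 0,\ z\in X\times Y\},$$

where $g$ and $h$ have finitely many components, and those of $g$ are convex and continuous. Let $D$ be the feasible set, $f^*$ the optimal value and $Z^*$ the set of global minimizers.

For a subrectangle $M=X_M\times Y_M$, let $d(M)$ be the diameter of $Y_M$. Given convex functions $\breve f_M\le f$ and $\breve h_M\le h$ on $M$, the relaxation on $M$ is

**Problem (P2)**
$$\min\{\breve f_M(z):\ g(z)\le 0,\ \breve h_M(z)\le 0,\ z\in M\}.$$

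As in [4], the minima in P1 and P2 are taken to be attained when the problems are feasible. The value of P2 is the *bound* $\beta(M)$, and $z(M)$ is a chosen minimizer. Every point of $M\cap D$ is feasible in P2, so
$$\beta(M)\le f^*\quad\text{whenever } M\cap Z^*\ne\emptyset. \tag{1}$$

The rectangles produced by the algorithm are called *partition sets*. They are regarded as the nodes of a rooted tree, in which each node has finitely many children and contains each of them. A *branch* is an infinite sequence of nodes, each a child of the one before.

DEFINITION 1. The subdivision is *exhaustive on $Y$* if $d(B_j)\to0$ along every branch $B_0\supset B_1\supset\cdots$.

DEFINITION 2. Estimators $\breve\varphi_M$ of a function $\varphi$ are *strongly consistent on $Y$* if, for any partition sets $S_j$ with $d(S_j)\to0$ and any points $z_j\in S_j$ with $z_j\to\dot z$, some subsequence of $\breve\varphi_{S_j}(z_j)$ converges to $\varphi(\dot z)$.

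This is Definition 4 of [4], since under these conditions $Y_{S_j}\to\{\dot y\}$. As stated there, it does not restrict the $S_j$ to be nested. The variant with that restriction is treated in Section 6.1 and the appendix.

## 3. Convex Underestimators

Strong consistency is a hypothesis of the theorem, so Section 5 does not depend on this section. For completeness, we check it for the underestimators of [4]. These apply to functions
$$w(x,y)=w^A(x)+\sum_{i\in Q}w_i^B(x)\,w_i^C(y)+w^D(y),$$
with $Q$ finite. The term $w^A$ is kept and $w^D$ is replaced by an underestimator. Following McCormick [13], each product is replaced by the maximum of two expressions of the form
$$w_i^B(x)\,\gamma+b\,\bigl(\tilde w_i^C(y)-\gamma\bigr). \tag{2}$$
Here $b$ is an upper or lower bound for $w_i^B$ on $X_M$, $\gamma$ is such a bound for $w_i^C$ on $Y_M$, and $\tilde w_i^C$ is an underestimator or overestimator of $w_i^C$. Call the resulting function $\breve w_M$. Only the following continuity and consistency requirements of [4] are needed.

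LEMMA 1. *Suppose that $w^A$ and the $w_i^B$ are continuous, and that the estimators of $w^D$ and the $w_i^C$ are strongly consistent. Suppose also that the bounds $b$ and $\gamma$ depend continuously on the corners of $M$, with $\gamma$ exact when $Y_M$ is a point. Then $\breve w_M$ is strongly consistent on $Y$.*

*Proof.* Take $S_j$ and $z_j\to(\dot x,\dot y)$ as in Definition 2. Pass to a subsequence along which each of the finitely many estimators converges to the value of its function at $\dot y$. In (2), $b$ stays bounded, while $\gamma$ and $\tilde w_i^C(y_j)$ both tend to $w_i^C(\dot y)$. Hence (2) tends to $w_i^B(\dot x)w_i^C(\dot y)$. Taking maxima and summing gives the result. □

## 4. Algorithm

The following is the algorithm of [4] with zero tolerance, in condensed form.

ALGORITHM 1. The list $L_0$ consists of the root, which is $X\times Y$ after optional domain reduction. Here and below, domain reduction shrinks a rectangle without removing a global optimum. Solve P2 on the root. For $k=1,2,\ldots$, perform these steps.

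*Step 1.* Optionally search for feasible points. Let $\alpha_k$ be the least objective value found so far, or $\infty$ if there is none.

*Step 2.* Keep $R_k=\{M\in L_{k-1}:\beta(M)<\alpha_k\}$ and discard the other sets.

*Step 3.* Select a nonempty $P_k\subseteq R_k$. Partition each selected set into finitely many rectangles, cutting only in $y$.

*Step 4.* Optionally apply domain reduction to the new rectangles, and solve P2 on each. Discard those for which P2 is infeasible or the bound exceeds $\alpha_k$. The others become children of the set they came from, and together with $R_k\setminus P_k$ they form $L_k$.

*Step 5.* Let $\beta_k$ be the least bound in $L_k$, or $\infty$ if $L_k$ is empty. Stop if $\beta_k\ge\alpha_k$. Otherwise record a set $M_k\in L_k$ with $\beta(M_k)=\beta_k$, and put $z^k=z(M_k)$.

DEFINITION 3 (see [9]). The selection is *bound improving* if, for infinitely many $k$, $P_k$ contains a member of $R_k$ with least bound.

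A statement about the points $z^k$ requires the recorded sets to be ones that the algorithm goes on to process. This is implicit in [4], and we make it explicit as the *recording convention*: each $M_k$ is selected or discarded at some later iteration. For the usual rule, which splits a set of least bound at every iteration, it suffices to record the set that will be split next. Section 6.2 shows that the convention cannot be omitted.

## 5. Convergence Proof

Let $Z^a$ denote the set of accumulation points of $\{z^k\}$.

THEOREM 1 (Epperly and Pistikopoulos [4]). *Suppose that $D\neq\emptyset$, that Algorithm 1 does not stop, and that*

1. *the subdivision is exhaustive on $Y$;*
2. *the selection is bound improving;*
3. *the underestimators of $f$ and of each component of $h$ are strongly consistent on $Y$.*

*Then $\lim_{k\to\infty}\beta_k=f^*$ and, under the recording convention, $Z^a\subseteq Z^*$.*

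Both conclusions come from the following lemma, which uses conditions 1 and 3.

LEMMA 2. *Let $S_1,S_2,\ldots$ be distinct partition sets with $\beta(S_j)\le c$ and $z(S_j)\to\dot z$. Then $\dot z\in D$ and $f(\dot z)\le c$.*

*Proof.* The root has infinitely many of the $S_j$ among its descendants. Any node with this property passes it on to one of its finitely many children, so there is a branch $B_0\supset B_1\supset\cdots$ of such nodes. After passing to a subsequence of the $S_j$, we may assume that $S_j$ is a descendant of $B_j$. Then $d(S_j)\le d(B_j)\to0$.

The point $z_j=z(S_j)$ solves P2 on $S_j$, so
$$\breve f_{S_j}(z_j)\le c,\qquad \breve h_{S_j}(z_j)\le0,\qquad g(z_j)\le0\qquad\text{for all } j. \tag{3}$$
Strong consistency, applied to each scalar inequality separately, gives $f(\dot z)\le c$ and $h(\dot z)\le0$. Continuity gives $g(\dot z)\le 0$, and $\dot z$ lies in the closed set $X\times Y$. □

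*Proof of Theorem 1.* First, $\beta_k\le f^*$ for every $k$. If $\alpha_k\le f^*$, this holds because the algorithm did not stop. If $\alpha_k>f^*$, then by (1) no set containing a global minimizer has yet been discarded. Some member of $L_k$ therefore contains one, and (1) applies to it.

Fix $c<f^*$, and call a partition set *low* if its bound is at most $c$. There are only finitely many low sets. Otherwise their solutions would have a convergent subsequence, and Lemma 2 would give a feasible point with value below $f^*$. Once the last low set has been created, each iteration of the kind in Definition 3 removes a low set from the list, as long as any remain. Thus $c<\beta_k\le f^*$ for all large $k$, which proves $\beta_k\to f^*$.

Finally, let $z^k\to\dot z$ along a subsequence. By the recording convention, each set is recorded only finitely often, so the subsequence can be thinned until its sets $M_k$ are distinct. Lemma 2 with $c=f^*$ gives $\dot z\in Z^*$. □

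*Remark 1.* Without the recording convention, the last paragraph fails only if $\dot z=z(M)$ for a single set $M$ that is recorded infinitely often. Such a set has $\beta(M)=\lim\beta_k=f^*$. In particular, no convention is needed when $\beta_k<f^*$ for all $k$.

*Remark 2.* Two further options of [4] are covered by the same proof. Adding valid constraints to P2 preserves (1) and (3). If a set is reduced after P2 was last solved on it, and keeps its old bound and solution, read $S_j$ in Lemma 2 as the rectangle on which P2 was solved. That rectangle still lies in its parent, and hence in $B_j$.

## 6. Examples

The two examples explain the form of Definition 2 and the need for the recording convention. Neither uses constraints $g$, $h$ or domain reduction.

### 6.1. A SUBSEQUENCE WITH NO NESTED SETS

Let $X=Y=[0,1]$ and $f(x,y)=x$, so that $f^*=0$. Bisect the root in $y$, and thereafter bisect the set just recorded. Put
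$$T_n=X\times[2^{-n},2^{1-n}],\qquad n\ge1,$$
and use the linear underestimators
$$\breve f_M(x,y)=\begin{cases}-d(M)\,x&\text{if $M$ is one of the } T_n,\\ x-d(M)&\text{otherwise.}\end{cases}$$

Every set has bound $-d(M)<0$. Hence nothing is discarded, the algorithm never stops, and the dyadic rectangles are processed level by level. Conditions 1 and 2 and the recording convention hold, and bounds increase from parent to child. Every $T_n$ is recorded, and $z(T_n)\to(1,0)$.

No $T_n$ contains another. Conditions 1 and 2 therefore do not allow nested sets to be extracted from an arbitrary convergent subsequence of $\{z^k\}$.

Moreover, a nested sequence with $d\to0$ has only finitely many terms among the $T_n$. These underestimators thus satisfy Definition 2 for all nested sequences, although not for $\{T_n\}$. Yet $(1,0)\in Z^a$ is not optimal. The second conclusion of Theorem 1 would therefore be false if Definition 2 were restricted to nested sequences and nothing else were assumed.

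### 6.2. A RECORDED SET THAT IS NEVER SPLIT

Let there be no $x$ variables, and take
$$Y=[0,2],\qquad f(y)=y,\qquad \breve f_M(y)=\max\{0,\;y-d(M)\}.$$
Suppose that Step 1 finds only the point $y=2$, and that the leftmost interval is bisected at every iteration. Each partition set has the form $[0,d]$ or $[d,2d]$ and has bound $0$. The algorithm never stops, and conditions 1–3 hold.

Since all bounds are tied, Step 5 may record $M_k=[1,2]$ for every $k$. Then $z^k=1$ for every $k$, whereas $Z^*=\{0\}$.

## 7. Conclusions

The convergence of reduced space branch and bound rests on one fact: the inequalities of the relaxation pass to the limit along any sequence of distinct partition sets whose solutions converge. Below the optimal value this leaves only finitely many sets to process, and at the optimal value it identifies the accumulation points. The sets themselves need not be nested, because exhaustiveness along a branch of their ancestors already makes them small in $y$.

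## Appendix

### A. Consistency along nested sequences only

If consistency is assumed only along nested sequences, Section 6.1 shows that a further hypothesis is needed. The usual monotonicity assumptions suffice.

PROPOSITION 1. *Assume the hypotheses of Theorem 1, but require Definition 2 only when $S_1\supseteq S_2\supseteq\cdots$.*

(a) *If $z^k\to\dot z$ along a subsequence whose sets $M_k$ are distinct and nested, then $\dot z\in Z^*$.*

(b) *If no child has a smaller bound than its parent, then $\beta_k\to f^*$.*

(c) *If $\breve f_B\le\breve f_S$ and $\breve h_B\le\breve h_S$ on $S$ whenever $S$ is a child of $B$, then $\beta_k\to f^*$ and, under the recording convention, $Z^a\subseteq Z^*$.*

*Proof.* The proof of Lemma 2 is unchanged when the $S_j$ are nested, and the inequality $\beta_k\le f^*$ does not use consistency. Taking $c=f^*$ gives (a).

For (b), fix $c<f^*$. Every ancestor of a low set is now low. If there were infinitely many low sets, the descent in Lemma 2 would give a branch of low sets. The nested case of the lemma, applied to a subsequence of this branch with convergent solutions, would then give a feasible point with value below $f^*$. So there are finitely many low sets, and the proof ends as in Section 5.

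For (c), in the proof of Lemma 2 we have $z_j\in S_j\subseteq B_j$, and (3) remains true with $B_j$ in place of $S_j$. Apply consistency to the nested sets $B_j$ and the points $z_j$. This gives Lemma 2 in full, and the proof of Theorem 1 applies as written. □
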